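\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Greedy Group Testing on Exponentially Split\\ Cluster Formation Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-1.5cm}

\begin{abstract}
We revisit the theorem of Arasli and Ulukus that $4f/3$ non-adaptive tests identify the infected cluster in an exponentially split cluster formation tree with $f$ levels. Their proof relies on a counting condition, which we show is not sufficient. We propose a greedy construction whose analysis is a single averaging argument. It proves the $4f/3$ bound for all $f\geq 63$, and shows that the minimum number of tests is $(1.2938\ldots+o(1))f$. With two small designs, we also obtain the bound for $f\leq 9$, $f=12$ and $f=15$. We do not recover the theorem in full: for the remaining values of $f$, all between $10$ and $62$, we prove only that $4f/3+2$ tests suffice.
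\end{abstract}

\section{Introduction}
Group testing, which goes back to Dorfman \cite{dorfman}, finds the infected members of a population by testing pooled samples. A pool tests positive exactly when it contains an infected individual. In non-adaptive testing, all pools are fixed in advance; see \cite{survey} for a survey.

Several works assume that the infected set belongs to a known family. \cite{gonen} studies this problem for arbitrary set systems, and \cite{vorobyev,debonis} give further bounds, which grow with the size of the largest possible infected set. \cite{au} considers families that arise from a random connection graph, where even the whole population may be infected. Its main result \cite[Theorem~4]{au} concerns exponentially split cluster formation trees with $f$ levels, and states that the required number of tests lies between $f$ and $4f/3$.

The achievability proof in \cite{au} counts the result vectors of each Hamming weight, and asserts that $f+k$ tests suffice whenever
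\begin{align}
\sum_{i=1}^{k+1}\binom{f+k}{i}\geq 2^{f-1}. \label{count}
\end{align}
However, the vectors must also be nested along the tree, and different subtrees compete for them. We show in Section~\ref{sec3} that \eqref{count} holds for $(f,k)=(15,4)$, although no design with $19$ tests exists. This refutes that step of the proof, not the theorem. We are not aware of another proof of the theorem.

In this paper, we replace the count with a greedy rule, and obtain a correct sufficient condition by one short induction. The condition gives the $4f/3$ bound for $f\geq63$, as well as the optimal asymptotic constant, which is smaller than $4/3$. For $f\leq 9$, $f=12$ and $f=15$, we give explicit designs. For the other values in $10\leq f\leq62$, our bound exceeds the claimed one by two tests, and we neither prove nor disprove the claimed bound.

Our argument builds on known ideas. The view of a test matrix as an assignment of vectors to the nodes of the tree is from \cite{au}. The quantity that guides our greedy rule is a rescaled Lubell function \cite{lubell}, and choosing a step that is no worse than average is the method of Erd\H{o}s and Selfridge \cite{es}. \cite{bukh} uses averaging over chains to embed a fixed tree into a large family of sets, whereas our tree grows with the ground set. The constant $1.2938\ldots$ also appears for write-once memories that are written twice \cite{rs}. Apart from standard entropy estimates in Theorem~\ref{thm4}, our proofs use no outside results.

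\section{System Model} \label{sec2}
An exponentially split cluster formation tree $\mathcal{F}$ with $f$ levels is a complete binary tree with $2^{f-1}$ bottom level nodes. Each node is a cluster of individuals, and is the disjoint union of its two children. The infected set is one of the nodes. One individual is sampled from each bottom level cluster, and these individuals index the columns of a binary test matrix $\mathbf{X}$ with $T$ rows. The result vector of a node is the OR of the columns of its sampled individuals. The matrix is \emph{$\mathcal{F}$-separable} if distinct nodes have distinct result vectors. We denote the minimum number of rows of such a matrix by $\tau(f)$. When the bottom level clusters are single individuals, the population size is $n=2^{f-1}$.

We identify each result vector with its support in $[T]=\{1,\dots,T\}$. Then, an $\mathcal{F}$-separable matrix is the same as a \emph{labeling}: an assignment of distinct subsets of $[T]$ to the nodes, such that the label of each parent is the union of the labels of its children. The columns of $\mathbf{X}$ are the bottom level labels. The \emph{depth} of a node is its distance from the top node, and the \emph{height} of the tree is $f-1$. We write $S-x$ for $S\setminus\{x\}$.

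In a labeling, each child has a strictly smaller label than its parent. For $f\geq2$, no label is empty, since otherwise the sibling of that node would have the same label as its parent. Thus, for $f\geq2$,
\begin{align}
1\leq |A|\leq T-f+1 \qquad \text{for every bottom level label } A. \label{size}
\end{align}

\section{Motivating Example} \label{sec3}
Consider $f=5$ and $T=6$. Writing $245$ for $\{2,4,5\}$, and so on, the following is a labeling:
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
\multicolumn{8}{|c|}{123456}\\ \hline
\multicolumn{4}{|c|}{23456}&\multicolumn{4}{c|}{13456}\\ \hline
\multicolumn{2}{|c|}{2456}&\multicolumn{2}{c|}{2356}&\multicolumn{2}{c|}{1346}&\multicolumn{2}{c|}{1345}\\ \hline
245&456&236&356&146&134&135&345\\ \hline
24,\ 25&45,\ 6&23,\ 26&56,\ 3&16,\ 46&13,\ 14&15,\ 35&34,\ 5\\ \hline
\end{tabular}
\end{center}
Hence $\tau(5)\leq6$. Note that the set $12$ cannot be used at the bottom level, because one half of the tree misses $1$ and the other half misses $2$.

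The same loss occurs in every labeling, and \eqref{count} does not account for it. Take $f=15$ and $k=4$, so that $T=19$. The left hand side of \eqref{count} is $16663$, which exceeds $2^{14}=16384$. Suppose that a labeling exists. Each child of the top node misses an element of $[19]$, so there are distinct $a,b\in[19]$ such that no bottom level label contains both. By \eqref{size}, the number of bottom level labels is then at most
\begin{align}
\sum_{i=1}^{5}\binom{19}{i}-\sum_{i=0}^{3}\binom{17}{i}=16663-834=15829<2^{14},
\end{align}
which is a contradiction. Thus, \eqref{count} is not sufficient, and $\tau(15)\geq20$.

In the following section, we give a construction that keeps track of the competition between subtrees.

\section{Proposed Algorithm and Analysis}
Let $\mathcal{U}$ be a family of non-empty sets, which represents the labels already in use. We define the \emph{load} of a non-empty set $S$ as
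\begin{align}
w_{\mathcal{U}}(S)=\sum_{A\in\mathcal{U},\,A\subseteq S}\binom{|S|-1}{|S\setminus A|}^{-1}.
\end{align}
If $w_{\mathcal{U}}(S)<1$, then $S\notin\mathcal{U}$, since $S$ itself would contribute $1$. Moreover, if $S\notin\mathcal{U}$ and $|S|=m\geq2$, then
\begin{align}
\sum_{x\in S}w_{\mathcal{U}}(S-x)=(m-1)\,w_{\mathcal{U}}(S). \label{avg}
\end{align}
Indeed, a set $A\subset S$ with $|S\setminus A|=i$ lies in exactly $i$ of the sets $S-x$, and we have $i/\binom{m-2}{i-1}=(m-1)/\binom{m-1}{i}$. The factor in \eqref{avg} is $m-1$ rather than $m$, so we can still average after excluding one element.

The algorithm labels the tree depth first, starting with $[T]$ at the top. At a node with label $S$, it gives the first child a set $S-a$ of minimum load, and labels the whole subtree of that child. It then updates the loads, gives the second child a set $S-b$ of minimum load among $b\neq a$, and labels the second subtree. To state when this succeeds, we define
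\begin{align}
s(k,\ell)=\sum_{i=1}^{\ell}2^i\binom{k+i}{i}^{-1}.
\end{align}

\begin{theorem}\label{thm1}
Let $f\geq2$ and $k\geq0$ be integers. If $s(k,f-2)<1$, then there is an $\mathcal{F}$-separable test matrix with $f+k$ rows.
\end{theorem}

\begin{Proof}
Let $g_0=0$ and, for $h\geq1$, let
\begin{align}
g_h=\sum_{i=1}^{h-1}2^i\left(\binom{k+i}{i}^{-1}-\binom{k+h}{i}^{-1}\right).
\end{align}
Since $\binom{k+h-1}{i}/\binom{k+h}{i}=1-\frac{i}{k+h}$, we have
\begin{align}
g_h-g_{h-1}=\frac{1}{k+h}\sum_{i=1}^{h-1}i\,2^i\binom{k+h-1}{i}^{-1}\geq0. \label{inc}
\end{align}
We prove the following statement by induction on $h$, for all $S$ and $\mathcal{U}$.
\begin{itemize}
\item[] If $|S|=k+1+h$ and $w_{\mathcal{U}}(S)+g_h<1$, then the tree of height $h$ has a labeling with top label $S$ that uses no member of $\mathcal{U}$, and in which every label at depth $i$ has size $|S|-i$.
\end{itemize}
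The theorem is the case $h=f-1$, $S=[f+k]$ and $\mathcal{U}=\emptyset$, since $g_{f-1}\leq s(k,f-2)$.

The hypothesis implies $S\notin\mathcal{U}$, which settles $h=0$. Let $h\geq1$ and $m=|S|$, so that $m-1=k+h$. By \eqref{avg}, some $a\in S$ satisfies $w_{\mathcal{U}}(S-a)\leq w_{\mathcal{U}}(S)$. Since $g_{h-1}\leq g_h$, the induction hypothesis gives a labeling of the first subtree, with top label $S-a$, that avoids $\mathcal{U}$. Let $\mathcal{U}'$ consist of $\mathcal{U}$ and these new labels.

There are $2^i$ new labels at depth $i$ of this subtree, for $0\leq i\leq h-1$. Each of them lies in exactly $i$ of the sets $S-x$ with $x\neq a$, and adds $1/\binom{m-2}{i}$ to the load of each. Thus, by \eqref{avg} and \eqref{inc},
\begin{align}
\frac{1}{m-1}\sum_{x\in S-a}w_{\mathcal{U}'}(S-x)
&\leq w_{\mathcal{U}}(S)+\frac{1}{m-1}\sum_{i=1}^{h-1}i\,2^i\binom{m-2}{i}^{-1}\\
&=w_{\mathcal{U}}(S)+g_h-g_{h-1}.
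\end{align}
Hence, some $b\neq a$ satisfies $w_{\mathcal{U}'}(S-b)+g_{h-1}<1$. The induction hypothesis now gives a labeling of the second subtree, with top label $S-b$, that avoids $\mathcal{U}'$. All labels are distinct and $(S-a)\cup(S-b)=S$, which completes the induction.
\end{Proof}

Next, we show that \eqref{count} is a converse bound.

\begin{theorem}\label{thm2}
Let $f\geq2$. If there is an $\mathcal{F}$-separable test matrix with $f+k$ rows, then $k\geq0$ and \eqref{count} holds. In particular, $\tau(f)\geq f$, and $\tau(f)>f$ for $f\geq3$.
\end{theorem}

\begin{Proof}
By \eqref{size}, the $2^{f-1}$ bottom level labels are distinct non-empty subsets of $[f+k]$ of size at most $k+1$. This gives $k\geq0$ and \eqref{count}. For $k=0$, \eqref{count} reads $f\geq2^{f-1}$, which fails for $f\geq3$.
\end{Proof}

\section{Required Number of Tests}
In this section, we evaluate the condition of Theorem~\ref{thm1}, first for $k$ close to $f/3$, and then asymptotically.

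\begin{theorem}\label{thm3}
We have $\tau(f)\leq\frac43f$ for all $f\geq63$, and also for $f\leq9$, $f=12$ and $f=15$. For every $f$, we have $\tau(f)\leq\frac43f+2$.
\end{theorem}

\begin{Proof}
Consecutive terms of $s(k,\ell)$ have ratio $2i/(k+i)$, and direct summation gives
\begin{align}
s(21,63)<0.98,\qquad s(10,24)<0.81. \label{base}
\end{align}
In the first sum, the ranges $i\leq12$, $13\leq i\leq40$ and $41\leq i\leq63$ contribute less than $0.113$, $0.001$ and $0.862$, respectively. By Lemma~\ref{lem1} in the Appendix, \eqref{base} implies that $s(k,3k)<1$ for all $k\geq21$, and that $s(k,3k-6)<1$ for all $k\geq10$.

For $f\geq63$, take $k=\lfloor f/3\rfloor\geq21$. Then $f-2\leq3k$, and Theorem~\ref{thm1} gives $\tau(f)\leq f+k\leq\frac43f$. For $f\geq24$, take $k=\lfloor f/3\rfloor+2\geq10$. Then $f-2\leq3k-6$, and Theorem~\ref{thm1} gives $\tau(f)\leq\frac43f+2$. The remaining statements concern $f\leq23$, and are proved in Lemma~\ref{lem2} in the Appendix.
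\end{Proof}

Together with Section~\ref{sec3}, this gives $\tau(15)=20$, so the bound $\frac43f$ can hold with equality. For large $f$, however, it is not tight. Let $\varphi(x)=(1+x)\log_2(1+x)-x\log_2x$, which is increasing for $x>0$, and let $\kappa=0.2938\ldots$ be the solution of $\varphi(\kappa)=1$.

\begin{theorem}\label{thm4}
We have $\tau(f)\geq(1+\kappa)(f-1)$ for all $f\geq2$, and $\tau(f)/f\to1+\kappa$ as $f\to\infty$.
\end{theorem}

\begin{Proof}
Let $h=f-1$. We use the standard entropy estimates, valid for $1\leq j\leq h$,
\begin{align}
\frac{2^{h\varphi(j/h)}}{h+j+1}\leq\binom{h+j}{j}\leq\sum_{i=0}^{j}\binom{h+j}{i}\leq2^{h\varphi(j/h)}. \label{ent}
\end{align}
For the converse, let $j=\tau(f)-h\geq1$. If $j\leq h$, then Theorem~\ref{thm2} and \eqref{ent} give $\varphi(j/h)\geq1$, so $j\geq\kappa h$. If $j>h$, then $j\geq\kappa h$ holds trivially.

For achievability, fix $x\in(\kappa,1)$, and let $k=\lceil xh\rceil$ and $t_i=2^i/\binom{k+i}{i}$. The ratio $t_i/t_{i-1}=2i/(k+i)$ increases with $i$, so $t_i\leq\max\{t_2,t_h\}$ for $2\leq i\leq h$. Hence,
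\begin{align}
s(k,f-2)\leq t_1+h\,t_2+h\,t_h.
\end{align}
The first two terms are $O(1/h)$. The third tends to $0$ by \eqref{ent}, since $\varphi(x)>1$. Thus, Theorem~\ref{thm1} gives $\tau(f)\leq f+\lceil xh\rceil$ for all large $f$. Letting $x$ decrease to $\kappa$ completes the proof.
\end{Proof}

\section{Conclusions}
We constructed $\mathcal{F}$-separable test matrices by a depth first greedy rule, and analyzed the rule with one averaging identity. We showed that the counting condition of \cite{au} is necessary but not sufficient, and that it nevertheless determines the asymptotic number of tests, $(1.2938\ldots+o(1))\log_2n$. We proved the $4f/3$ bound for $f\geq63$, $f\leq9$, $f=12$ and $f=15$, and the bound $4f/3+2$ for all $f$. Removing the two extra tests in the remaining finite range is left open. The first such case is whether $13$ tests suffice for $f=10$.

\section{Appendix}
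\begin{lemma}\label{lem1}
For $\ell\geq k\geq10$, we have $s(k+1,\ell+3)\leq s(k,\ell)$.
\end{lemma}

\begin{Proof}
Let $t_i=2^i/\binom{k+i}{i}$ and $u_i=2^i/\binom{k+1+i}{i}$. Then $t_i-u_i=\frac{i}{k+1}u_i$ and $u_1\geq u_2\geq\dots\geq u_{k+1}$. Since $k\geq10$,
\begin{align}
\sum_{i=1}^{k-2}(t_i-u_i)\geq\frac{(k-2)(k-1)}{2(k+1)}\,u_{k-2}\geq3u_{k-2}\geq u_{k-1}+u_k+u_{k+1}.
\end{align}
Thus, $\sum_{i=1}^{k+1}u_i\leq\sum_{i=1}^{k-2}t_i$, and it remains to show that $u_{i+3}\leq t_i$ for $i\geq k-1$. Let $N=k+i+3\geq22$. By the AM-GM inequality, $(k+1)(i+2)^3\leq27N^4/256$, and so
\begin{align}
\frac{u_{i+3}}{t_i}=\frac{8(k+1)(i+1)(i+2)(i+3)}{(N-2)(N-1)N(N+1)}\leq\frac{27/32}{1-3/N}<1,
\end{align}
as required.
\end{Proof}

\begin{lemma}\label{lem2}
We have $\tau(f)\leq\frac43f$ for $f\leq9$, $f=12$ and $f=15$, and $\tau(f)\leq\frac43f+2$ for $f\leq28$.
\end{lemma}

\begin{Proof}
We first show that $\tau(8)\leq10$. Use ten elements, each with an index in $\{1,\dots,5\}$ and a sign $\pm$, and put the full set at the top. At depth $j=1,2,3,4$, the two children delete one each of the two elements with index $j$. A label at depth $4$ then has four signs on the indices $1,\dots,4$. If their product is $+$, its two children delete the elements with indices $1$ and $3$, respectively, and otherwise those with indices $2$ and $4$. At depth $6$, the two children delete one each of the elements with index $5$. In all of these steps, a child determines its parent, so the labels are distinct.

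A label at depth $6$ misses one index $j\in\{1,2,3,4\}$. Write it as $ABCE$, where $A,B,C$ have indices $j+1,j+2,j+3$ modulo $4$, and $E$ has index $5$. Let $a,b,c,e$ be the signs of these elements. Let $\epsilon=+$ for $j=1,2$ and $\epsilon=-$ for $j=3,4$. We choose the two children as follows:
\begin{center}
\begin{tabular}{l|l}
Signs & Children\\ \hline
$bce=-$,\ \ $ac=\epsilon$ & $ABC$,\ $ACE$\\
$bce=-$,\ \ $ac=-\epsilon$ & $ABC$,\ $CE$\\
$bce=+$,\ \ $ac=-\epsilon$ & $ABE$,\ $BC$\\
$bce=+$,\ \ $ac=\epsilon$,\ \ $b=+$ & $ABE$,\ $AC$\\
$bce=+$,\ \ $ac=\epsilon$,\ \ $b=-$ & $ABE$,\ $C$
\end{tabular}
\end{center}
In each row, the union is $ABCE$. The indices in a child determine which of the seven forms it has. They also determine $j$, except for the forms $ACE$ and $AC$, where $ac=\epsilon$ decides between $j$ and $j+2$. The conditions in the table then determine the missing signs. Thus, each child again determines its parent, and $\tau(8)\leq10$.

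Next, we have
\begin{align}
\tau(f-1)\leq\tau(f)-1,\qquad \tau(f_1+f_2-1)\leq\tau(f_1)+\tau(f_2). \label{ops}
\end{align}
For the first inequality, restrict a labeling to the subtree of a child of the top node. For the second, take labelings with $f_1$ and $f_2$ levels on disjoint ground sets. Add the top label of the second to every label of the first. Then, below each bottom level node of the first, with original label $A$, attach a copy of the second with $A$ added to all of its labels. The result is a labeling with $f_1+f_2-1$ levels.

Clearly $\tau(1)\leq1$ and $\tau(2)\leq2$, and Section~\ref{sec3} gives $\tau(5)\leq6$. By \eqref{ops}, we obtain the bounds
\begin{center}
\begin{tabular}{c|ccccccccccc}
$f$&1&2&3&4&5&6&7&8&9&12&15\\ \hline
$\tau(f)\leq$&1&2&4&5&6&8&9&10&12&16&20
\end{tabular}
\end{center}
and each of them equals $\lfloor4f/3\rfloor$. Finally, for $f\leq28$, write $f=7q+r$ with $0\leq q\leq3$ and $1\leq r\leq7$. Then \eqref{ops} gives $\tau(f)\leq10q+\frac43r=\frac43f+\frac23q\leq\frac43f+2$.
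\end{Proof}

\end{document}
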